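# How many Koopman modes determine a dynamical system? Rank thresholds for the Spectral-Grassmann Wasserstein metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dynamical systems are increasingly compared through a few leading eigenvalues and spectral projectors of their generators. We ask when this finite-rank representation identifies the system. We prove that, for a generic elliptic diffusion on a closed manifold of dimension $d\ge2$, the invariant law and the $r$ leading modes determine both the drift and the diffusion matrix as soon as $r\ge d(d+3)/4$. The threshold is $d/2$ when the noise is known, and $d(d+1)/2+1$ for reversible dynamics. Above it, the Spectral-Grassmann Wasserstein distance controls every $C^k$ distance between smooth coefficients, with Hölder exponent arbitrarily close to one. At lower ranks, every system has an infinite-dimensional family of perturbations at distance zero. The two regimes are complementary when the noise is known, and otherwise leave at most one value of $r$ undecided. For local identification, all three thresholds are exact.

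## 1 Introduction

The generator of a Markov process is linear however nonlinear the dynamics may be, and its leading spectral components describe what persists over long times. These components can be learned from trajectories (Kostic et al., 2022; 2023). A system with unknown drift and noise is thereby replaced by an operator of small rank, which can be stored, compared and averaged.

**Metrics on operator representations.** Germain et al. (2025) introduced Spectral-Grassmann Optimal Transport (SGOT), which transports eigenvalues and spectral projectors jointly. They proved that it is a metric on non-defective finite-rank operators, in contrast with the pseudo-metrics built from eigenvalues alone. It has since been used for dictionary learning (Germain et al., 2026). However, the objects of interest are the systems, and the representation discards all but finitely many of their modes. Whether SGOT separates *systems* depends on what this truncation loses.

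**Identifying dynamics from spectra.** In dimension one, the invariant density and one eigenpair determine a reversible diffusion (Hansen et al., 1998; Gobet et al., 2004). In higher dimension, coefficients are fitted to a few eigenpairs in practice (Crommelin & Vanden-Eijnden, 2006). The available theory, reviewed in Appendix A, concerns a scalar coefficient or assumes that the observer can choose the solutions being measured. We know of no result showing that a number of leading modes depending only on $d$ determines a generic drift and diffusion matrix.

**Contributions.** In Section 3 we prove that **a generic diffusion is determined by its leading modes once they contain as many functions as there are unknown coefficients**. Left and right eigenfunctions count separately, so the joint representation used by SGOT halves the required rank. The rank does not depend on the geometry, the noise level or the size of the spectral gap. We also prove almost Lipschitz stability in the SGOT metric, and show that identification fails below the threshold. Section 4 gives examples, and the appendices contain complete proofs.

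## 2 Background

**Diffusion generators.** Let $\mathcal X$ be a closed, connected, oriented, real-analytic Riemannian manifold of dimension $d\ge2$, for instance a flat torus. A diffusion has generator
$$L=\operatorname{div}(a\nabla)+b\cdot\nabla ,$$
where $a$ is a smooth positive definite symmetric tensor and $b$ is a smooth vector field. Norms and the $C^\infty$ topology on generators refer to $(a,b)$. There is a unique invariant density $\pi$, which is smooth and positive. For row vectors of functions we use the bilinear pairing $\langle g,f\rangle=\int g^\top f\,\pi\,dx$. The corresponding adjoint $L^\dagger$ generates the time-reversed process.

**Spectral decomposition.** List the eigenvalues with algebraic multiplicity, so that $0=\lambda_0<|\lambda_1|\le|\lambda_2|\le\cdots$. Suppose that $|\lambda_r|<|\lambda_{r+1}|$. Let $P_0$ and $P$ be the Riesz projectors of $\{0\}$ and $\{\lambda_1,\dots,\lambda_r\}$. We call $(P_0,LP)$ the *representation with $r$ modes*.

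Choose a real basis $F=(f_1,\dots,f_r)$ of the range of $P$, and define $G=(g_1,\dots,g_r)$ by $Ph=F\langle G,h\rangle$. For an invertible real matrix $\Lambda$,
$$LF=F\Lambda,\qquad L^\dagger G=G\Lambda^\top,\qquad \langle G,F\rangle=I,\qquad\langle1,F\rangle=\langle1,G\rangle=0. \tag{1}$$
The representation is equivalent to $(\pi,\Lambda,F,G)$ up to a change of basis.

**The SGOT distance.** Take as common RKHS the Sobolev space $\mathcal H=H^s(\mathcal X)$, $s>d/2$. When $\lambda_0,\dots,\lambda_r$ are simple, with projectors $P_j$, the distance of Germain et al. (2025) is
$$d_{\mathcal S}(L,L')^p=\min_{\varsigma}\frac1{r+1}\sum_{j=0}^r\Big(\eta\,|\lambda_j-\lambda'_{\varsigma(j)}|+(1-\eta)\sqrt2\,\sin\angle(P_j,P'_{\varsigma(j)})\Big)^p. \tag{2}$$
Here $p\ge1$, $\eta\in(0,1)$, $\varsigma$ ranges over permutations, and the angle is taken between complex lines of Hilbert–Schmidt operators on $\mathcal H$. It vanishes exactly when the two representations agree.

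## 3 Rank thresholds for SGOT

**Problem setting and assumptions.** Let $N$ be the number of unknown coefficient functions, and $q$ the number of nonconstant mode functions in the representation.

**(A1, Model class)** The class $\mathfrak C$ is one of the following.

| Class | Generators | $N$ | $q$ | $q\ge N$ means |
|---|---|---|---|---|
| $\mathfrak K$, known noise | $\Delta+b\cdot\nabla$ | $d$ | $2r$ | $r\ge d/2$ |
| $\mathfrak D$, all diffusions | $\operatorname{div}(a\nabla)+b\cdot\nabla$ | $d(d+3)/2$ | $2r$ | $r\ge d(d+3)/4$ |
| $\mathfrak R$, reversible | $\pi^{-1}\operatorname{div}(\pi a\nabla)$ | $d(d+1)/2+1$ | $r$ | $r> d(d+1)/2$ |

In $\mathfrak R$, $F$ and $G$ span the same space, which is why $q=r$.

**(A2, Isolated modes)** The generator belongs to $\mathfrak C_r=\{L\in\mathfrak C:|\lambda_r|<|\lambda_{r+1}|\}$, with $r\ge1$.

This set is open in $\mathfrak C$. It is nonempty, since it contains the ground-state transform of any Schrödinger operator with simple spectrum.

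**Invisible perturbations.** Given two generators, write
$$\pi(L'-L)=\operatorname{div}(\sigma\nabla)+w\cdot\nabla,\qquad \sigma=\pi(a'-a),\quad w=\pi(b'-b)-(a'-a)\nabla\pi. \tag{3}$$
If they have the same representation, then $L'-L$ annihilates $F$, and its adjoint annihilates $1$ and $G$. Therefore
$$\mathcal R(\sigma,w):=\big(\operatorname{div}(\sigma\nabla F)+w\cdot\nabla F,\ \ \operatorname{div}(\sigma\nabla G)-w\cdot\nabla G,\ \ \operatorname{div}w\big)=0. \tag{4}$$
The pair $(\sigma,w)$ is then *admissible*, meaning that $\sigma=0$ in $\mathfrak K$ and $w=0$ in $\mathfrak R$.

We say that $L$ is *determined* if no other element of $\mathfrak C_r$ has its representation. We say that it is *locally determined* if (4) has no nonzero smooth admissible solution on any open set. The second property implies the first. It means that the modes on a region identify the dynamics on that region.

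**Theorem 1 (Rank threshold).** *Let (A1)–(A2) hold.*

1. *If $q\ge N$, there is an open dense set $\mathfrak G\subset\mathfrak C_r$ such that every $L\in\mathfrak G$ has simple leading eigenvalues and is locally determined, hence determined.*
2. *If $q\le N-2$, or if $\mathfrak C=\mathfrak K$ and $q=N-1$, no system is determined. For every $L\in\mathfrak C_r$ there is an infinite-dimensional space of operators $V$ such that $L+tV$ lies in $\mathfrak C_r$ and has the representation of $L$ for all sufficiently small $t$.*
3. *If $q=N-1$, the systems that are not locally determined are dense in $\mathfrak C_r$.*

*In particular, local determination holds on an open dense set if and only if $q\ge N$.*

Only $L$ has to be generic in the first statement. The competing system is arbitrary, and need not be close to $L$.

For global determination, the threshold is exact in $\mathfrak K$, and also in $\mathfrak D$ when $d\equiv0,1\pmod4$, because $q$ and $N$ are then both even. In the other cases we do not settle global determination at the single value $q=N-1$.

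*Sketch of Proof.* The leading modes are dictated by the unknown system, so we first show that they are generically in general position (Appendix B). Rapidly oscillating perturbations act at second order like differential operators of arbitrarily high order. Together with unique continuation, this excludes any persistent algebraic relation between the modes.

We then count derivatives (Appendix C). An invisible perturbation depends on $N-1$ functions of $d$ variables. It fixes the modes, and through them the coefficients, up to functions of $d-1$ variables. The $N$ coefficients must therefore satisfy nontrivial differential equations, which generic coefficients violate at every point. Below the threshold we construct solutions of (4) (Appendix D). ∎

**Stability guarantees.** Above the threshold, a small SGOT distance forces the equations of motion to be close.

**Theorem 2 (Almost Lipschitz stability).** *Let $q\ge N$ and $L\in\mathfrak G$. Let $\mathfrak B\subset\mathfrak C_r$ be a set of generators with simple leading eigenvalues that is bounded in every $C^k$ norm. For every $k\in\mathbb N$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that*
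$$\|L-L'\|_{C^k}\le C\,d_{\mathcal S}(L,L')^{1-\varepsilon}\qquad\text{for all }L'\in\mathfrak B .$$

Consequently, statistical guarantees for SGOT transfer to the coefficients. If an estimated operator is within SGOT distance $\delta$ of the representations of both $L$ and some $\widehat L\in\mathfrak B$, then $\|\widehat L-L\|_{C^k}\le C(2\delta)^{1-\varepsilon}$. There is no truncation error, even when the discarded modes decay only slightly faster than the retained ones.

## 4 Examples

**Low dimensions.** With known noise, the invariant law and a single mode determine a generic drift in dimension two. Two modes suffice in dimensions three and four. With unknown noise, three modes suffice in dimension two and five in dimension three.

**The role of left eigenfunctions.** Suppose that only $\Lambda$ and $F$ are retained, in $\mathfrak K$ or $\mathfrak D$. The condition $(L'-L)F=0$ consists of $r$ pointwise linear equations in $N$ coefficients. When $r<N$, it has compactly supported solutions on any open set where its rank is constant. Right eigenfunctions alone thus require $r\ge N$, whereas projectors require only $2r\ge N$.

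**Genericity is needed.** On a sufficiently elongated flat torus, any prescribed number of leading eigenfunctions of $\Delta$ depend only on $x_1$ (compare Bates, 2014). Then $w=e_2$ and $\sigma=e_2\otimes e_2$ are both invisible. No rank depending only on $d$ works for all systems.

**The borderline rank.** Consider Brownian motion on the round sphere $S^2$, in the class $\mathfrak R$ with $r=3=N-1$. Here $F$ is the standard embedding, and (4) says that $\sigma$ is trace-free and divergence-free. Such tensors correspond to holomorphic quadratic differentials, which vanish on $S^2$. This system is therefore determined, so the second statement of Theorem 1 cannot be extended to $q=N-1$ in general.

## 5 Conclusion

For generic diffusions, a representation whose rank depends only on the dimension loses no information, and SGOT controls the distance between the underlying equations. The required rank is linear in $d$ for known noise and quadratic otherwise. Two questions remain: global determination at the borderline rank in $\mathfrak D$ and $\mathfrak R$, and explicit bounds on the constant in Theorem 2, which our proof does not provide.

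## A Related work

**Spectral identification of diffusions.** Chen et al. (2009) relate the eigenfunctions of multivariate reversible diffusions to nonlinear principal components. Nickl (2024) recovers a scalar diffusivity from the transition operator, with Hölder stability under a geometric condition on a first eigenfunction.

**Inverse problems with interior data.** The closest analytic result is due to Bal & Uhlmann (2013), who reconstruct an anisotropic elliptic operator, up to gauge, from solutions with suitably chosen boundary values. They use $d(d+3)/2$ solutions in favourable cases and more in general. In our problem the solutions cannot be chosen, and in $\mathfrak D$ there are too few right eigenfunctions for a pointwise reconstruction.

**Genericity of eigenfunctions.** This subject goes back to Uhlenbeck (1976). Recent contributions include Fürst et al. (2026) and Agrachev et al. (2026). Differentiating a degenerate first variation once more, as we do in Appendix B, is an idea used by Wendl (2023) and Greilhuber & Kepplinger (2023). The commutator equation in that appendix is the transformation of Schrieffer & Wolff (1966). The jet counts in Appendices C and D follow the method of Gromov (1986, §2.3.8).

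**Classical tools.** A function is *flat* at a point if it vanishes there to infinite order. Besides standard elliptic and perturbation theory, we use the following facts.

- **(T1)** A complex solution of $(L-\lambda)h=0$ on a connected open set that is flat at one point is zero (Aronszajn, 1957). Removing one factor at a time, the same holds if $h$ is annihilated by a nonzero polynomial in $L$.
- **(T2)** If $\mathcal B$ is a closed semialgebraic set of jets of codimension greater than $d$, the smooth maps whose jets avoid $\mathcal B$ over a compact subset of $\mathbb R^d$ are open and dense. This is Thom's transversality theorem.
- **(T3)** If $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $h_2=0$ implies $h_1=0$, then $|h_1|^n\le C|h_2|$ for some $n$ and $C$. This is the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7).
- **(T4)** Analytic tensor fields are dense in the smooth ones. Solutions of elliptic equations with analytic coefficients are analytic.

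## B General position of the leading modes

**Lemma 1.** *Generators with simple leading eigenvalues are dense in $\mathfrak R_r$.*

*Proof.* Let $f,f'$ be orthonormal eigenfunctions for the same nonzero eigenvalue. By (T1), their gradients are both nonzero at some point. Hence some symmetric $\sigma$ satisfies $\int\nabla f\cdot\sigma\nabla f'\,dx\neq0$. The perturbation $\pi^{-1}\operatorname{div}(\sigma\nabla)$ is not scalar on the eigenspace, so it splits the eigenvalue at first order. Finitely many such steps suffice. ∎

Fix $L_0\in\mathfrak C_r$ and a point $x_0$ in a chart. By linear independence, there are $r$-tuples $z,z'$ of points different from $x_0$ for which the matrices $F(z)=(f_j(z_i))$ and $G(z')$ are invertible. Let $Z$ consist of these points and $x_0$. For $L$ near $L_0$, fix the basis by $F(z)=I$ and define
$$\Phi(L)=\Big(\Lambda,\ \big(\partial^\alpha F(x_0),\partial^\alpha G(x_0)\big)_{|\alpha|\le2,\ \alpha_d\le1}\Big),$$
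omitting $G$ in the class $\mathfrak R$. The derivative $\partial_d^2$ is left out because the eigenvalue equation determines it.

**Proposition 1.** *If $Q$ is a nonzero real polynomial, $Q\circ\Phi$ does not vanish identically on any neighbourhood of $L_0$ in $\mathfrak C_r$.*

*Proof.* Suppose that it vanishes on an open set $\mathcal U$. In $\mathfrak R$, use Lemma 1 to shrink $\mathcal U$ so that the leading eigenvalues are simple. Replace $Q$ by a nonzero polynomial of least degree vanishing on $\Phi(\mathcal U)$. By minimality, there is $L\in\mathcal U$ with
$$dQ(\Phi(L))\ne0. \tag{5}$$
Fix this $L$. All pairings and kernels below refer to its invariant measure. In $\mathfrak R$ we only use perturbations that are symmetric for this measure.

**Step 1: the first variation is a kernel.** For an operator $\widetilde L$ near $L$ with $\widetilde L1=0$, the kernels of its Riesz projectors give
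$$F=P(\cdot,z')P(z,z')^{-1},\qquad \Lambda=(\widetilde LP)(z,z')P(z,z')^{-1},\qquad G^\top=P(z,\cdot)/P_0(z_1,\cdot).$$
Thus $\Psi=Q\circ\Phi$ is a rational function $\psi$ of finitely many numbers
$$m_i=\Big\langle\mu_i,\oint_{\Gamma_i}\zeta^{e_i}(\zeta-\widetilde L)^{-1}\nu_i\,d\zeta\Big\rangle .$$
Here $\mu_i,\nu_i$ are distributions supported in $Z$, $e_i\in\{0,1\}$, and the integrals carry the Cauchy normalization. In $\mathfrak R$, we replace $m_i$ by its average with the expression in which $\mu_i$ and $\nu_i$ are exchanged. This changes nothing for symmetric $\widetilde L$.

Write $R=(\zeta-L)^{-1}$ and set
$$K(y,y')=\sum_i\partial_i\psi\oint_{\Gamma_i}\zeta^{e_i}\,(R^\dagger\mu_i)(y)\,(R\nu_i)(y')\,d\zeta .$$
The resolvent expansion gives
$$d\Psi(W)=\operatorname{tr}(KW):=\int\big[W_{y'}K(y,y')\big]_{y'=y}\,\pi(y)\,dy .$$
The right side makes sense for differential operators of any order supported away from $Z$. It also makes sense, as a distributional pairing, for operators with smooth kernel.

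By the residue theorem, $K$ is a finite sum of products of distributions that are smooth outside $Z$. The factors in $y'$ are Laurent coefficients of $R\nu_i$ at eigenvalues $\lambda$. Since $(\zeta-L)R\nu_i=0$ outside $Z$, each is annihilated there by a power of $L-\lambda$. In $\mathfrak R$, the kernel $K$ is symmetric.

**Step 2: oscillating perturbations.** Take $y_0\notin Z$, coordinates in which $a(y_0)=I$, a unit vector $\xi$, and a real cutoff $\chi$ supported near $y_0$. Put $\tau=i\omega$ and $E=e^{\tau\xi\cdot y}$. In $\mathfrak K$ and $\mathfrak D$, choose $v\in\mathbb R^d$ and let
$$V=E\chi\,v\cdot\nabla,\qquad V'=E^{-1}\chi\,\xi\cdot\nabla .$$
In $\mathfrak R$, let $V,V'$ be the operators $\pi^{-1}\operatorname{div}(\pi E^{\pm1}\chi\,\xi\xi^\top\nabla)$. These are complex combinations of perturbations that stay in the class, so $d^2\Psi(V,V')=0$.

Say that a formal series $S=\sum_{m\ge0}\tau^{\ell-m}S_m$ has *weight* $\ell$ if each $S_m$ is a differential operator of order at most $m$. Its *symbol* is the power series in $\rho\in\mathbb R^d$ whose part of degree $m$ is the order-$m$ part of $S_m$, with $\nabla$ replaced by $\rho$. Under composition, weights add and symbols multiply. For finite series, conjugation $S\mapsto E^{-1}SE$ replaces $\rho$ by $\rho+\xi$.

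We have $V=E\widetilde V$, where $\widetilde V$ has weight $\ell=1$, or $\ell=2$ in $\mathfrak R$. Also
$$E^{-1}LE=L+\tau Y+\tau^2\,\xi\cdot a\xi,$$
where $Y$ has principal part $2a\xi\cdot\nabla$. The equation $[L,T]=-V$ is therefore solved formally by $T=ES$, with $S$ of weight $\ell-2$ defined by
$$(\xi\cdot a\xi)\,S_m=-\widetilde V_m-YS_{m-1}-[L,S_{m-2}],\qquad S_{-1}=S_{-2}=0 .$$
Each $S_m$ annihilates constants and is supported in $\operatorname{supp}\chi$. The commutator has order at most $m-1$. Hence the symbol of $S$ is that of $-\widetilde V$ divided by $\xi\cdot a\xi+2a\xi\cdot\rho$. Define $T'$ from $V'$ in the same way.

Since $T\nu_i=0$, we have $(\zeta-L)TR\nu_i=VR\nu_i$. Truncating $T$ sufficiently far thus gives $RVR\nu_i=TR\nu_i+O(\omega^{-n})$ in $H^2$, for any $n$ and uniformly on the contours. The same holds for $V'$ and $T'$. Now
$$d^2m_i(V,V')=\oint_{\Gamma_i}\zeta^{e_i}\big\langle R^\dagger\mu_i,(V'RV+VRV')R\nu_i\big\rangle\,d\zeta ,$$
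while $dm_i(V)$ and $dm_i(V')$ are $O(\omega^{-\infty})$ by integration by parts. It follows that $d^2\Psi(V,V')$ has the asymptotic expansion $\operatorname{tr}(KW)$, where
$$W=V'T+VT'=\sum_m\tau^{2\ell-2-m}W_m$$
has weight $2\ell-2$. Consequently
$$\operatorname{tr}(KW_m)=0\qquad\text{for every }m. \tag{6}$$
We have $W_m1=0$. In $\mathfrak R$ also $W_m^\dagger1=0$, because $V^\dagger1=V'^\dagger1=0$.

Write $\beta=\xi\cdot\rho$. At $y_0$, the symbol of $W$ is $-\chi^2$ times
$$\frac{(1+\beta)\,v\cdot\rho}{1+2\beta}+\frac{\beta\,v\cdot(\rho-\xi)}{1-2\beta}=\begin{cases}-2\beta^2/(1-4\beta^2),&v=\xi,\\ v\cdot\rho/(1-4\beta^2),&v\perp\xi,\end{cases} \tag{7}$$
in $\mathfrak K$ and $\mathfrak D$. In $\mathfrak R$ it is $-\chi^2$ times
$$\frac{\beta^2(1+\beta)^2}{1+2\beta}+\frac{\beta^2(1-\beta)^2}{1-2\beta}=2\beta^2+\frac{2\beta^4}{1-4\beta^2}. \tag{8}$$

**Step 3: the kernel is trivial.** Outside $Z$, define $K^0(y,y')=K(y,y')-K(y,y)$. In $\mathfrak R$, use instead the symmetric kernel
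$$K^0(y,y')=K(y,y')-\tfrac12K(y,y)-\tfrac12K(y',y').$$
In both cases $K^0$ vanishes on the diagonal and satisfies (6).

Suppose that $K^0(y,\cdot)$ is not always flat at $y$. Let $m\ge1$ be its least vanishing order over all $y\notin Z$, attained at $y_0$. Let $\kappa\ne0$ be the Taylor term of degree $m$ there. Only the principal part of $W_m$ contributes to (6), which becomes $\int\chi^2h\,\pi\,dy=0$ with $h$ continuous and independent of $\chi$. Hence $h(y_0)=0$.

If $m$ is even, (7) with $v=\xi$, or (8), shows that $h(y_0)$ is a nonzero multiple of $\kappa(\xi)$. As $\xi$ is arbitrary, $\kappa=0$, a contradiction.

Odd $m$ cannot occur in $\mathfrak R$, by symmetry of $K^0$. In the other classes, (7) gives $v\cdot\nabla\kappa(\xi)=0$ whenever $v\perp\xi$. The odd polynomial $\kappa$ is then constant on the unit sphere, which is connected because $d\ge2$. Again $\kappa=0$.

So $K^0$ is flat along the diagonal. Apply (T1) on the connected set $\mathcal X\setminus Z$, to $K^0(y,\cdot)$ in $\mathfrak K$ and $\mathfrak D$, and to $\nabla_yK^0(y,\cdot)$ in $\mathfrak R$. Since $K^0$ vanishes on the diagonal, both cases give $K^0=0$.

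Thus $K(y,y')=h_1(y)+h_2(y')$ outside $Z$. Freezing one variable in $K$ shows that $h_1,h_2$ extend to distributions on $\mathcal X$. A distribution annihilates every test function that is flat on its support. Therefore
$$d\Psi(W)=0 \tag{9}$$
whenever $W1=W^\dagger1=0$ and $W$ has a smooth kernel that is flat on $(Z\times\mathcal X)\cup(\mathcal X\times Z)$.

**Step 4: such operators move $\Phi$ in every direction.** Prescribe a variation of $\Phi$, that is, a matrix $\dot\Lambda$ and the relevant derivatives of $\dot F,\dot G$ at $x_0$. Consider
$$X_F=\dot F\Lambda+F\dot\Lambda-L\dot F,\qquad X_G=\dot G\Lambda^\top+G\dot\Lambda^\top-L^\dagger\dot G .$$
Since $a^{dd}>0$, the equations $X_F=X_G=0$ have formal power series solutions at any point, with arbitrary coefficients for $\alpha_d\le1$. By Borel's lemma there are smooth $\dot F,\dot G$ with the prescribed derivatives, with $\dot F(z)=0$, and with $X_F,X_G$ flat on $Z$.

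By adding functions supported away from $Z$, we can give $\langle(1,G),\dot F\rangle$ and $\langle\dot G,(1,F)\rangle$ any values. Similarly, we can choose $\widehat F,\widehat G$ supported away from $Z$, of mean zero, with $\langle G,\widehat F\rangle=\langle\widehat G,F\rangle=I$.

In $\mathfrak K$ and $\mathfrak D$, give the pairings of $\dot F,\dot G$ the value zero. Then $X_F,X_G$ have mean zero and $\langle G,X_F\rangle=\langle X_G,F\rangle=\dot\Lambda$. The operator
$$Wh=X_F\langle\widehat G,h\rangle+\widehat F\langle X_G,h\rangle-\widehat F\dot\Lambda\langle\widehat G,h\rangle$$
satisfies $WF=X_F$ and $W^\dagger G=X_G$.

In $\mathfrak R$, take $\dot F$ of mean zero and write $C=\langle G,\dot F\rangle$. Then $\langle G,X_F\rangle=\dot\Lambda+C\Lambda-\Lambda C$. Since $\Lambda$ has simple real spectrum, we can choose $C$ so that this matrix equals $\varphi(\Lambda)$ for a real polynomial $\varphi$. Then $\langle F,X_F\rangle=\langle F,\varphi(L)F\rangle$ is symmetric. The operator
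$$Wh=X_F\langle\widehat G,h\rangle+\widehat G\langle X_F,h\rangle-\widehat G\langle F,X_F\rangle\langle\widehat G,h\rangle$$
is symmetric and satisfies $WF=X_F$.

In each case, $W$ meets the conditions for (9), and the chosen variations solve the linearization of (1) and of $F(z)=I$ along $L+tW$. This linearization has a unique solution. Indeed, spectral separation forces a solution of the homogeneous problem to have the form $\dot F=FC_1$, $\dot G=GC_2$, and the normalizations give $C_1=C_2=0$.

Hence $d\Phi(W)$ is the prescribed variation. By (9), $dQ(\Phi(L))=0$, which contradicts (5). ∎

Taking for $Q$ the discriminant of $\Lambda$ shows that simple leading eigenvalues are open and dense in all three classes.

## C Proofs of identification and stability

Cover $\mathcal X$ by finitely many coordinate balls $\Omega$, each with closure inside a connected analytic chart. In a chart, we absorb the volume density into $\pi,\sigma,w$ and use the Euclidean divergence, redefining $b$ accordingly. Let $c=(a,b)$ in $\mathfrak D$ and $c=(a,\pi)$ in $\mathfrak R$, so that $c$ has $N$ components.

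Write $j^k$ for the collection of derivatives of order at most $k$ at a point. A scalar function has $n_k=\binom{k+d}d$ of them, and $n_{k+m}=n_k+O(k^{d-1})$ for fixed $m$.

### C.1 A Cauchy problem for the coefficients

Write $\pi L=\operatorname{div}(A\nabla)+J\cdot\nabla$, where $A=\pi a$ and $J=\pi b-a\nabla\pi$. Invariance of $\pi$ and (1) give
$$\begin{aligned}A:\nabla^2F+(B+J)\cdot\nabla F-\pi F\Lambda&=0,\\ A:\nabla^2G+(B-J)\cdot\nabla G-\pi G\Lambda^\top&=0,\end{aligned} \tag{10}$$
$$\operatorname{div}A=B,\qquad\operatorname{div}J=0. \tag{11}$$
In $\mathfrak R$ we have $J=0$, and we omit $J$ and $G$.

In this subsection a prime restricts all indices to $\{1,\dots,d-1\}$. Split the unknowns into
$$u_1=(Ae_d,J_d),\qquad u_2=(A',B,J',\pi).$$
The vector $u_2$ has $N$ components in both $\mathfrak D$ and $\mathfrak R$. Equations (10) read $\mathbf Mu_2=\mathbf M_1u_1$, where $\mathbf M$ is a $q\times N$ matrix. Let $\mathbf M^0$ be $\mathbf M$ without the column of $\pi$.

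In $\mathfrak K$, let $\mathbf M$ instead be the $q\times d$ Jacobian of $(F,G)$. In all classes, set $D=\det(\mathbf M^\top\mathbf M)$. The entries of $\mathbf M(x_0)$ are polynomials in $\Phi(L)$.

**Lemma 2.** *If $q\ge N$, then $D$ is a nonzero polynomial in the variables of $\Phi$. If $q=N-1$ and $\mathfrak C\ne\mathfrak K$, so is $\det\mathbf M^0$.*

*Proof.* Evaluate at $\Lambda=I$. In $\mathfrak K$ and $\mathfrak R$ the entries can be chosen freely. In $\mathfrak D$, use $(A',B_d,\pi)$, $B'+J'$ and $B'-J'$ as coordinates on $u_2$. Each row coming from $F$ is an arbitrary linear form not involving $B'-J'$. Each row coming from $G$ is an arbitrary form not involving $B'+J'$. We have $r\ge d-1$, and $2r$ is at least the number of columns. The rows can therefore be chosen to include every coordinate form. ∎

Where $D\neq0$, equations (10) give $u_2=\mathbf Cu_1$, with $\mathbf C$ rational in $\Lambda$ and $j^2(F,G)$. Substituting in (11) gives
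$$\partial_du_1=\sum_{i<d}\partial_i(\mathbf C_iu_1)+\mathbf C_0u_1, \tag{12}$$
with coefficients of the same kind.

Cramer's rule also gives, for every vector $w$ and on $\overline\Omega$,
$$D\,|w|\le C\,|w\cdot\nabla(F,G)|. \tag{13}$$
To see this, apply $\mathbf M$ to $u_2=(0,w,0,0)$, or to $w$ itself in $\mathfrak K$.

### C.2 Counting jets

Let $\mathfrak C$ be $\mathfrak D$ or $\mathfrak R$, with $q\ge N$, and omit $w$ in $\mathfrak R$. Consider all tuples
$$\big(\Lambda,\ j^{k+2}(F,G,A,J,\pi),\ j^{k+2}(\sigma,w)\big)$$
that satisfy (4), (10), (11) and their derivatives up to order $k$, with $B=\operatorname{div}A$, and for which $\pi>0$, $D\ne0$ and $\sigma\ne0$ at the base point. Each tuple determines $j^{k-1}c$. Let $\mathcal B_k$ be the closure of the set of these coefficient jets. It is semialgebraic.

**Lemma 3.** *The codimension of $\mathcal B_k$ tends to infinity with $k$.*

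*Proof.* We count parameters in three stages.

First, $j^{k+2}(\sigma,w)$ ranges over a space of dimension $(N-1)n_k+O(k^{d-1})$. In $\mathfrak D$ there are $N$ functions, and $\operatorname{div}w=0$ imposes $n_k$ independent conditions. In $\mathfrak R$ there are $N-1$ functions.

Second, fix this jet. Since $\sigma\ne0$ is symmetric, some direction $\xi$ has $\xi\cdot\sigma\xi\ne0$. Equation (4) can be solved for the second derivative of each mode in that direction. The $(k+2)$-jet of each mode therefore has only $n_{k+2}-n_k=O(k^{d-1})$ free parameters.

Third, fix also these jets and the $r^2$ entries of $\Lambda$. By induction on the number of $\partial_d$ derivatives, (12) expresses $j^ku_1$ rationally in terms of the fixed data and the derivatives of $u_1$ in $x_1,\dots,x_{d-1}$. There are $O(k^{d-1})$ of the latter. They then determine $j^ku_2$ and $j^{k-1}c$.

Rational images and closures do not increase semialgebraic dimension. Hence $\dim\mathcal B_k\le(N-1)n_k+O(k^{d-1})$, in a space of dimension $Nn_k+O(k^{d-1})$. ∎

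Fix $k$ such that the codimension exceeds $d$. In $\mathfrak K$, take $k=0$.

### C.3 Proof of Theorem 1, first statement

Let $\mathfrak G$ consist of the $L\in\mathfrak C_r$ with simple leading eigenvalues that satisfy the following on each $\overline\Omega$.

- **(G1)** For some choice of the basis $F$, the function $D$ is nowhere flat.
- **(G2)** If $\mathfrak C\ne\mathfrak K$, the jet $j^{k-1}c$ avoids $\mathcal B_k$.

Condition (G2) is open and dense by (T2). In $\mathfrak R$, normalizing $\pi$ causes no difficulty, since $\mathcal B_k$ is invariant under scaling $\pi$.

Condition (G1) is open by compactness and the continuous dependence of the modes on $L$. For density, Proposition 1 and Lemma 2 show that the open condition $D(x_0)\ne0$ is dense, where $x_0$ is the centre of $\Omega$. By (T4) we may also take $L$ analytic. Then $D$ is analytic and not identically zero, so it is nowhere flat. Hence $\mathfrak G$ is open and dense.

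Let $L\in\mathfrak G$, and let $(\sigma,w)$ be an admissible solution of (4) on an open set. Then $\sigma=0$ wherever $D\ne0$, by (G2), or by admissibility in $\mathfrak K$. By (G1) such points are dense, so $\sigma=0$. Now (4) gives $w\cdot\nabla(F,G)=0$, and (13) gives $w=0$. ∎

### C.4 Proof of Theorem 2

**Lemma 4.** *For $L\in\mathfrak G$ there are $C$ and $\theta\in(0,1)$ such that*
$$\|(\sigma,w)\|_\infty\le C\,\|\mathcal R(\sigma,w)\|_{C^k}^{\theta}\,\|(\sigma,w)\|_{C^{k+2}}^{1-\theta}$$
*for all smooth pairs, subject only to $\sigma=0$ in $\mathfrak K$.*

*Proof.* By homogeneity, assume $\|(\sigma,w)\|_{C^{k+2}}=1$. Put $\delta=\|\mathcal R(\sigma,w)\|_{C^k}$, which is bounded. The exponent $\theta>0$ may decrease from line to line.

We first show that one can divide by $D$. By (G1) and compactness, $|j^mD|$ is bounded below on $\overline\Omega$ for some $m$. Taylor's formula then shows that the maximum of $D$ on any ball of small radius $t$ in $\overline\Omega$ is at least $t^m/C$. If $h$ is bounded in $C^1$, then $|h|\ge\|h\|_\infty/2$ on such a ball of radius $\|h\|_\infty/C$. Hence, on $\overline\Omega$,
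$$\|h\|_\infty^{m+1}\le C\,\|Dh\|_\infty . \tag{14}$$

Next we estimate $\sigma$ in $\mathfrak D$ and $\mathfrak R$. In $\mathfrak R$, $G$ is $F$ times a constant invertible matrix, so $\|\mathcal R(\sigma,0)\|_{C^k}\le C\delta$. We may therefore take $w=0$ for this step.

The tuples $(\Lambda,j^{k+2}(F,G,A,J,\pi))$ over $\overline\Omega$ form a compact set. Cover it by finitely many closed balls on which $\pi>0$ and $j^{k-1}c\notin\mathcal B_k$. Intersect their union with the equations (10)–(11), differentiated up to order $k$. This gives a compact semialgebraic set. On its product with a closed ball of jets of $(\sigma,w)$, the condition $j^k\mathcal R=0$ implies $D|\sigma|=0$, by the definition of $\mathcal B_k$.

By (T3), $\|D\sigma\|_\infty\le C\delta^\theta$. Then (14) and interpolation give $\|\sigma\|_{C^1}\le C\delta^\theta$.

In all three classes, the definition of $\mathcal R$ now yields $\|w\cdot\nabla(F,G)\|_\infty\le C\delta^\theta$. By (13) and (14), $\|w\|_\infty\le C\delta^\theta$. ∎

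**Main proof.** Let $L'\in\mathfrak B$, put $\delta=d_{\mathcal S}(L,L')$, and define $(\sigma,w)$ by (3). Write $P_jh=\phi_j\int p_jh\,dx$, where $L\phi_j=\lambda_j\phi_j$ and $L^*p_j=\lambda_jp_j$, the adjoint $L^*$ being taken for $dx$.

The cosine of the angle between two rank-one operators is the product of the cosines between their factors, in $H^s$ and in $H^{-s}$. By (2), for each $j\in\{0,\dots,r\}$ there are thus an eigenvalue $\lambda'$ of $L'$ and multiples $\phi',p'$ of its eigenfunctions such that
$$|\lambda_j-\lambda'|+\|\phi_j-\phi'\|_{H^s}+\|p_j-p'\|_{H^{-s}}\le C\delta .$$
Taking for $\phi',p'$ the orthogonal projections of $\phi_j,p_j$ keeps their norms bounded. The identity
$$(L'-L)\phi_j=(L'-\lambda_j)(\phi_j-\phi')+(\lambda'-\lambda_j)\phi'$$
and its analogue for $p_j$ then give $\|\mathcal R(\sigma,w)\|_{H^{-s-2}}\le C\delta$.

Both $(\sigma,w)$ and $\mathcal R(\sigma,w)$ range over bounded subsets of $C^\infty$. On such a set, Sobolev interpolation gives
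$$\|h\|_{C^n}\le C_{n,\gamma}\,\|h\|_{H^{-s-2}}^{1-\gamma}\qquad\text{for all }n\text{ and }\gamma\in(0,1). \tag{15}$$
Put $e=\|(\sigma,w)\|_\infty$. Lemma 4 and (15) yield $e\le C\delta^{\theta(1-\gamma)}e^{(1-\theta)(1-\gamma)}$, that is,
$$e\le C\,\delta^{\frac{\theta(1-\gamma)}{\theta+\gamma(1-\theta)}} .$$
The exponent tends to one as $\gamma\to0$. A further application of (15) bounds each $C^n$ norm of $(\sigma,w)$ by $C\delta^{1-\varepsilon}$. By (3), the same holds for $L'-L$. ∎

## D Proofs below the threshold

**Lemma 5.** *Let $S$ be a linear differential system of order at most one with smooth coefficients, with $m$ equations and $n>m$ unknowns. On any nonempty open set, its compactly supported smooth solutions form an infinite-dimensional space.*

*Proof.* Seek a row of operators $H=\sum_{|\alpha|\le k}h_\alpha(x)\partial^\alpha$, with $h_\alpha(x)\in\mathbb R^n$, such that $HS^*=0$. This is a pointwise homogeneous linear system with $n\,n_k$ unknowns and $m\,n_{k+1}$ equations. For large $k$ it is underdetermined. It therefore has a smooth nowhere-zero solution on a small open set where its rank is maximal. There $SH^*=0$, and $H^*$ does not vanish on any open subset. Applying $H^*$ to test functions with disjoint supports gives infinitely many independent solutions. ∎

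**Proof of Theorem 1, second statement.** In $\mathfrak K$ and $\mathfrak D$, system (4) has $q+1$ equations in $N$ admissible unknowns. In $\mathfrak R$, it reduces to $q$ equations in $N-1$ unknowns. Lemma 5 therefore applies when $q\le N-2$.

It remains to treat $\mathfrak K$ with $q=d-1$. Let $U=(F,G):\mathcal X\to\mathbb R^{d-1}$. If $dU$ has full rank somewhere, define $w$ by
$$\iota_w\mathrm{vol}=\varphi(U)\,dU_1\wedge\dots\wedge dU_{d-1},\qquad\varphi\in C^\infty(\mathbb R^{d-1}).$$
The right side is closed, and its wedge product with each $dU_i$ vanishes. Hence $\operatorname{div}w=0$ and $w\cdot\nabla U=0$. Varying $\varphi$ gives an infinite-dimensional space of solutions.

If $dU$ never has full rank, take a small open set where its rank is maximal. There, at most $d-2$ of the $dU_i$ span the others. System (4) reduces to at most $d-1$ equations in $d$ unknowns, and Lemma 5 applies again.

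Given any of these solutions, put $V=\pi^{-1}(\operatorname{div}(\sigma\nabla)+w\cdot\nabla)$. Then $V$ annihilates $1$ and $F$, and $V^\dagger$ annihilates $1$ and $G$. So $\pi$ remains invariant and (1) holds for $L+tV$.

For small $t$, this operator belongs to $\mathfrak C$. It also still has exactly $r+1$ eigenvalues, counted with multiplicity, inside a fixed circle separating $|\lambda_r|$ from $|\lambda_{r+1}|$. These must be $\lambda_0,\dots,\lambda_r$, with unchanged projectors. ∎

**Proof of Theorem 1, third statement.** The class $\mathfrak K$ is covered by the second statement. In $\mathfrak D$ and $\mathfrak R$, Proposition 1, Lemma 2 and (T4) show that analytic generators with $\det\mathbf M^0(x_0)\ne0$ are dense.

For such a generator, (4) is the system (10)–(11) with $(A,J,\pi)$ replaced by $(\sigma,w,0)$. Since $\mathbf M^0$ is square and invertible near $x_0$, this system is equivalent to an analytic system of the form (12). The Cauchy–Kovalevskaya theorem, applied with nonzero data, gives a nonzero admissible solution near $x_0$. Hence $L$ is not locally determined. ∎
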